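# A Hashin–Shtrikman bound that laminates miss, and the semi-continuity of isotropic costs in dimension n ≥ 3

Claude

*Autonomous unpublished manuscript*

**Summary** For scalar conduction in dimension $n\ge3$, we exhibit three materials of arbitrarily low contrast: two are isotropic, and the third is a uniaxial crystal which may be rotated. For an open set of volume fractions, their mixtures attain the Hashin–Shtrikman upper bound, while all laminates stay a positive distance away from it. The same construction gives a polynomial, isotropic, increasing cost which is lower semi-continuous along laminates and along sequences of small oscillation, but not with respect to H-convergence.

**Key words** homogenization, G-closure, laminates, Hashin–Shtrikman bounds, free material design

## 1. Introduction

This paper concerns cost functionals

$$\Phi(A)=\int_\Omega\phi(A(x))\,dx, \tag{1}$$

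where $A$ is a field of conductivity matrices. Barbarosie and Lopes [1] argued that $\phi$ should be smooth, isotropic and non-decreasing, and that $\Phi$ should be lower semi-continuous for H-convergence. They observed that their necessary conditions come from laminates alone, and they left the general characterization open.

The basic question is whether laminates give all the conditions. In terms of mixtures: given materials which may be rotated freely, can a laminate always match the best composite with the same volume fractions? We prove that the answer is no in every dimension $n\geq 3$:

– for two isotropic materials and one uniaxial crystal, suitably chosen, the Hashin–Shtrikman bound is attained on an open set of volume fractions, but laminates obey a strictly stronger bound (Theorem 6);

– for suitable prices of these materials, the cheapest mixture with a certain conductivity is cheaper than any laminate with that conductivity (Corollary 7);

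– there is an isotropic increasing polynomial cost which passes the test of all laminates and of all small oscillations, and yet $\Phi$ is not lower semi-continuous (Theorem 8).

Laminates do suffice for two isotropic materials [2], and for rotation-invariant sets of planar conductors when volume fractions are ignored [3]. For the positive results on three isotropic materials, see [4] and its references.

The negative results known to us concern other settings. Milton [5, Sec. 31.9] turned Šverák's example [6] into a composite of seven elastic phases. The survey [7] presents examples, due to Cao and to Bogdan, which involve either several coupled potentials or one geometry tested with several choices of conductivities. Briane, Milton and Nesi [8] showed that local fields in space can violate a sign condition valid in laminates. Rank-one convex functions which are not quasiconvex have recently been found on symmetric matrices [9] and among frame-indifferent energies [10]. Here there is one scalar equation, the conductivities are fixed, and the competing laminates may use every rotation.

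Our mechanism differs from the three plane waves of [6]. Attaining the bound amounts to constructing a suitable Hessian field, as in Liu's work [11]. We place two crossed gratings on either side of a layer of the best conductor. Their fields add up in this layer and produce a value that no optimal laminate containing the crystal can reach. The second isotropic material is put at that spot. The use of two modes depending on different transversal variables is borrowed from the Pliś–Miller examples of non-unique continuation [12].

Standard facts on homogenization are collected in the last section.

## 2. Setting of the problem

Let $n\ge3$ and let $\Omega\subset\mathbb R^n$ be a bounded domain. We write $M_s$ for the symmetric $n\times n$ matrices, $A:B=\operatorname{tr}(A^tB)$, $|A|^2=A:A$, and $\lambda_{\min},\lambda_{\max}$ for the extreme eigenvalues. We normalize the largest admissible conductivity to $1$, fix $0<\alpha<1$, and put $M_s^{\alpha,1}=\{A\in M_s:\alpha I\le A\le I\}$. A function on $M_s$ is *isotropic* if it depends only on the eigenvalues.

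A *laminate* is obtained by layering two materials, then layering such products, and so on finitely many times. Normals and proportions are arbitrary. We denote the effective matrix of a laminate or of a periodic composite by $A^*$, and the volume average by $\langle\cdot\rangle$. A continuous cost $\phi$ is *lower semi-continuous along laminates* if

$$\phi(A^*)\le\langle\phi(A)\rangle\quad\text{for every laminate of matrices in }M_s^{\alpha,1}. \tag{2}$$

Consider three materials $M_0,M_1,M_2\in M_s^{\alpha,1}$, each available in all orientations. Let $\theta=(\theta_1,\theta_2)$ be the volume fractions of $M_1$ and $M_2$.

– $G_\theta$ is the set of constant matrices which are H-limits of mixtures of these materials whose characteristic functions converge weakly-$*$ to the prescribed fractions.

– $L_\theta$ is the set of limits of effective matrices of laminates whose fractions converge to $\theta$.

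By Theorem 9, $L_\theta\subset G_\theta$.

For $0<A<I$, define

$$\omega(A)=\frac{n}{\operatorname{tr}(I-A)^{-1}-1}.$$

This function extends continuously to $0<A\le I$, with value $0$ when $I-A$ is singular. It satisfies $0\le\omega\le n/(n-1)$. In this notation, the Hashin–Shtrikman upper bound in trace form [2, 5] reads

$$\omega(A^*)\ge\langle\omega(A)\rangle. \tag{3}$$

## 3. Basic properties

For an arbitrary $n\times n$ matrix $B$, put

$$Q(B)=|B|^2-\frac{(\operatorname{tr}B)^2}{n-1},\qquad 
\mathbf X(B)=\frac{B+B^t}{2}-\frac{\operatorname{tr}B}{n-1}\,I .$$

The form $Q$ is Tartar's translation [2]. For $X\in M_s$ with $X>-I$, put

$$\mathbf J(X)=I+X-(\operatorname{tr}X)I,\qquad 
\mathbf A(X)=\mathbf J(X)(I+X)^{-1}=I-(\operatorname{tr}X)(I+X)^{-1}.$$

Then $\mathbf X(\mathbf J(X)-I)=X$. Also, $\mathbf A(X)=I$ whenever $\operatorname{tr}X=0$.

A function on $\mathbb R^{n\times n}$ will be called *singular-convex* if it is convex along every direction $B$ such that $B^t\nu=0$ for some unit vector $\nu$. A function on $M_s$ is *rank-one convex* if it is convex along every direction $\nu\otimes\nu$.

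Take a laminate and a matrix $\bar J$, whose columns represent $n$ average currents. Repeated use of Theorem 10(b) assigns a current matrix $J$ to each constituent, in such a way that

$$\langle J\rangle=\bar J,\qquad \langle J:A^{-1}J\rangle=\bar J:(A^*)^{-1}\bar J,\qquad f(\bar J)\le\langle f(J)\rangle \tag{4}$$

for every singular-convex $f$.

The next lemma is a form of Šverák's penalization argument [6].

**Lemma 1** The form $Q$ is singular-convex. If $F:M_s\to\mathbb R$ is rank-one convex and has a $K$-Lipschitz gradient, then

$$J\mapsto F(\mathbf X(J))+K\delta|J|^2+K\delta^{-1}Q(J)$$

is singular-convex for every $\delta\in(0,1]$.

*Proof:* Let $B^t\nu=0$. Write $B=s(I-\nu\otimes\nu)+R$ with $s=\operatorname{tr}B/(n-1)$. The two terms are orthogonal, hence

$$Q(B)=|R|^2,\qquad s^2\le|B|^2,\qquad \mathbf X(B)=-s\,\nu\otimes\nu+\tfrac12(R+R^t).$$

This proves the first assertion. For the second, we may assume by mollification that $F$ is smooth. The second derivative of $F\circ\mathbf X$ along $B$ is at least

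$$-K\big(2|s||R|+|R|^2\big)\ge-K\delta|B|^2-2K\delta^{-1}|R|^2.$$

The two quadratic terms contribute $2K\delta|B|^2+2K\delta^{-1}|R|^2$. □

We shall need an exact expression for the defect in (3). For $0<A\le I$, let

$$W_A(J)=J:(A^{-1}-I)J+\frac{(\operatorname{tr}J-n)^2}{n-1}.$$

**Lemma 2** The minimum of $W_A$ is $n\omega(A)$, and it is attained at a matrix of norm at most $n$. If $A=\mathbf A(X)$ with $\operatorname{tr}X>0$, then $\omega(A)=\operatorname{tr}X$, and the unique minimizer is $\mathbf J(X)$. Moreover, consider a laminate of matrices in $M_s^{\alpha,1}$, and let $\bar J$ minimize $W_{A^*}$. Then

$$n\big(\omega(A^*)-\langle\omega(A)\rangle\big)=\big\langle W_A(J)-n\omega(A)\big\rangle+\big(\langle Q(J)\rangle-Q(\bar J)\big), \tag{5}$$

and both terms on the right are non-negative.

*Proof:* Suppose that $A=\mathbf A(X)$ with $t=\operatorname{tr}X>0$. Then $(I-A)^{-1}=(I+X)/t$, which gives $\omega(A)=t$. The matrix $J=\mathbf J(X)$ satisfies

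$$(A^{-1}-I)J=tI,\qquad \operatorname{tr}J=n-(n-1)t.$$

It is therefore a critical point of the strictly convex function $W_A$, and $W_A(J)=nt$. It is positive definite with trace less than $n$, so $|J|\le n$.

Every $A$ with $0<A<I$ has this form: take $I+X=\omega(A)(I-A)^{-1}$. In the remaining case, $Av=v$ for some unit vector $v$, and $W_A$ vanishes at $n\,v\otimes v$.

Finally, $W_A(J)+Q(J)-J:A^{-1}J$ is an affine function of $J$, independent of $A$. So (5) follows from (4), and the signs follow from the above and Lemma 1. □

Identity (5) also holds for periodic composites, where the last term is non-negative by Plancherel's formula. Together with Theorem 11, this is the classical proof of (3) for all H-limits.

The last lemma of this section is the usual sequential lamination, written in the variable $X$.

**Lemma 3** Suppose that $-I<X\le P$, $\operatorname{tr}X>0$ and $\mathbf A(P)>0$. Then $\mathbf A(X)$ is the effective matrix of a laminate of $\mathbf A(P)$ and $I$, in which the fraction of $\mathbf A(P)$ is $\operatorname{tr}X/\operatorname{tr}P$.

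*Proof:* First let $X=P-s\,\nu\otimes\nu$ with $s\geq0$. Put $Y=P-(\operatorname{tr}P)\,\nu\otimes\nu$ and $\lambda=\operatorname{tr}X/\operatorname{tr}P$. Then $\operatorname{tr}Y=0$ and $X=\lambda P+(1-\lambda)Y$.

Assign the gradient $I+P$ to the material $\mathbf A(P)$, and the gradient $I+Y$ to the material $I$. The gradients differ by a multiple of $\nu\otimes\nu$. The currents $\mathbf J(P)$ and $I+Y$ differ by a multiple of $I-\nu\otimes\nu$. By Theorem 10(b), the layered material maps $I+X$ to $\mathbf J(X)$, so it equals $\mathbf A(X)$.

In general, write $P-X$ as a sum of non-negative rank-one matrices, and subtract them one at a time. □

## 4. A Hessian field and a separating function

Let $e_1,\dots,e_n$ be the canonical basis and let $\rho=1/(30n)$. For a number $T\ge1$ to be chosen, put

$$P_j=T(I-e_j\otimes e_j)-\tfrac13\,e_j\otimes e_j,\qquad j=2,3.$$

Our period cell is $[-\pi,\pi]^n$. We call its part $\{|x_1|<1/2\}$ the *gap*.

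**Lemma 4** There are $T\ge1$ and $0<\sigma_0<\gamma_0$ with the following property. For every $\sigma\in(0,\sigma_0]$ there is a smooth function $\psi$ whose Hessian $H$ is periodic, is bounded uniformly in $\sigma$, and satisfies:

(a) $\operatorname{tr}H\ge0$, and the mean of $H$ is $\bar H=\operatorname{diag}(2+\gamma_0,-1,-1,0,\dots,0)\le P_2$;

(b) $H\le\rho I$ at the points of the gap where $\operatorname{tr}H>0$, and $\langle 1_{\rm gap}\operatorname{tr}H\rangle=\sigma$;

(c) $H\le P_2$ for $-\pi\le x_1\le-1/2$, and $H\le P_3$ for $1/2\le x_1\le\pi$.

*Proof:* Choose a smooth $2\pi$-periodic function $a$ such that $a(s)=e^s$ on $[-1,1]$ and $0<a<2/3$ on $[-\pi,-1/2]$. This is possible because $e^{-1/2}<2/3$.

Choose a smooth $2\pi$-periodic function $\gamma\ge0$ which vanishes on $[-1/2,1/2]$ and exceeds $2\max|a-a''|$ for $1\le|s|\le\pi$. Let $\gamma_0$ be its mean, let $g''=2+\gamma$, and define

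$$\psi_0(x)=g(x_1)-\frac{x_2^2+x_3^2}{2}-a(x_1)\cos x_2-a(-x_1)\cos x_3. \tag{6}$$

The Hessian of $\psi_0$ is periodic with mean $\bar H$, and

$$\Delta\psi_0=\gamma(x_1)+(a-a'')(x_1)\cos x_2+(a-a'')(-x_1)\cos x_3 .$$

Thus $\Delta\psi_0$ is non-negative, vanishes in the gap, and is positive for $1\le|x_1|\le\pi$.

In the gap, up to an affine function,

$$\psi_0=x_1^2-\frac{x_2^2+x_3^2}{2}-e^{x_1}\cos x_2-e^{-x_1}\cos x_3,$$

so that

$$D^2\psi_0(0)=0. \tag{7}$$

On the two sides of the gap we have

$$\partial_2^2\psi_0=a(x_1)\cos x_2-1<-\tfrac13\quad\text{for }-\pi\le x_1\le-\tfrac12,$$

$$\partial_3^2\psi_0=a(-x_1)\cos x_3-1<-\tfrac13\quad\text{for }\tfrac12\le x_1\le\pi.$$

By compactness, for $T$ large, $P_2-D^2\psi_0$ is positive definite on the first region and $P_3-D^2\psi_0$ on the second. We also require $T\ge2+\gamma_0$, so that $\bar H\le P_2$.

By (7), $D^2\psi_0<\rho I$ when $(x_1,x_2,x_3)$ lies in some closed ball centred at $0$, of radius less than $1/2$. Let $b\ge0$ be a smooth periodic function of $(x_1,x_2,x_3)$, with mean $1$, supported in this ball within the cell. Let $v$ be a periodic solution of

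$$\Delta v=b(x)-b(x-2e_1),$$

and put $\psi=\psi_0+\sigma v$.

On the support of $b(\cdot-2e_1)$ we have $\Delta\psi_0>0$. Hence $\Delta\psi\ge0$ for small $\sigma$, and $\Delta\psi=\sigma b$ in the gap. The strict matrix inequalities above persist for small $\sigma$. □

From now on $T$ is fixed. The field $H$ takes its values in

$$S=\{\operatorname{tr}X=0\}\cup S_1\cup S_2,$$

where

$$S_1=\{\operatorname{tr}X\ge0,\ \lambda_{\max}(X)\le\rho\},\qquad
S_2=\{\operatorname{tr}X\ge0,\ \lambda_{\min}(X)\le-\tfrac13,\ \lambda_{\max}(X)\le T\}.$$

If $\operatorname{tr}X\ge0$, then $|X|\le n\lambda_{\max}(X)$. To see this, evaluate the Euclidean norm at the vertices of the simplex $\{\lambda_i\le m,\ \sum\lambda_i\ge0\}$. Hence $|X|\le1/30$ on $S_1$, while $|X|\ge1/3$ on $S_2$. These two sets are separated by the shell

$$\Sigma=\{\tfrac1{10}\le|X|\le\tfrac15\}.$$

The set $S$ meets $\Sigma$ only in trace-free matrices, and no two of these differ by a rank-one matrix. The field $H$ crosses the shell nevertheless. We now construct a function which prevents laminates from doing so.

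Fix a smooth function $\chi:M_s\to[0,1]$, depending only on $|X|$, equal to $1$ for $|X|\le1/10$ and to $0$ for $|X|\ge1/5$.

**Lemma 5** There is an isotropic function $G\ge0$ on $M_s$, with globally Lipschitz gradient and vanishing on $S$, such that

$$F_z=G-(\chi-z)^2$$

is rank-one convex for every $z\in[0,1]$.

*Proof:* Write $t=\operatorname{tr}X$ and $L=2nT+1$. Define

$$h_0(X)=\max\Big\{\min\big\{t,\ \lambda_{\min}(X)+\tfrac14,\ \lambda_{\max}(X)-2\rho\big\},\ 2t-L\Big\}.$$

This function is Lipschitz, isotropic and non-decreasing for the order of symmetric matrices. It has three further properties.

– We have $h_0\le t$ for $t\le L$, and $h_0=2t-L$ for $t\ge L$.

– We have $h_0\le-\rho$ on $S_1\cup S_2$.

– We have $h_0\ge\min\{t,\rho/2\}$ within distance $\rho/2$ of $\Sigma\cap\{t\ge0\}$. Indeed, $\lambda_{\min}\ge-1/5$ and $\lambda_{\max}\ge3\rho$ on that set.

Let $h_1$ be the convolution of $h_0$ with a non-negative radial mollifier of small support. This operation preserves affine functions. If the support is small enough, then $h_1\le0$ on $\{t=0\}$, $h_1\le-\rho/2$ on $S_1\cup S_2$, and $h_1\ge0$ on $\Sigma\cap\{t\ge0\}$. Also, $h_1$ is affine for $t\ge L+1$.

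Put $h=h_1+\eta t$ with $\eta=\rho/(2nT)$. Then

$$h\le0\ \text{ on }S,\qquad h>0\ \text{ on }\Sigma\cap\{t>0\}.$$

The first and second derivatives of $h$ are bounded. Denote by dots the derivatives along a line of direction $\nu\otimes\nu$, with $|\nu|=1$. We have $\dot t=1$, $\dot h\ge\eta$, and $|\ddot h|\le N\eta^2$ for some constant $N$.

Choose $h_*>0$ such that $h\le h_*$ on $\{t\le L+1\}$. Let $\Theta$ be the $C^1$ function which vanishes on $(-\infty,0]$ and satisfies

$$\Theta''=1+N\Theta'\ \text{ on }(0,h_*),\qquad\Theta''=1\ \text{ on }(h_*,\infty).$$

Where $0<h<h_*$, we have $\Theta''\dot h^2+\Theta'\ddot h\ge\eta^2$. The same holds where $h>h_*$, because $D^2h=0$ there. For this last reason, $\Theta\circ h$ also has a globally Lipschitz gradient.

Now set

$$G_0=\eta^{-2}\,\Theta\circ h+\tfrac12\min\{t,0\}^2.$$

This function is non-negative and vanishes on $S$. Along each rank-one line, its second derivative is non-negative almost everywhere, and is at least $1$ almost everywhere in $\Sigma$.

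The Hessian of $(\chi-z)^2$ vanishes outside $\Sigma$ and is bounded uniformly in $z$. It therefore suffices to take for $G$ a large multiple of $G_0$. □

## 5. Mixtures of three materials

Fix $\tau>0$ so small that $\tau H>-I$ for all the fields of Lemma 4, and that

$$M_0=I,\qquad M_1=\mathbf A(\tau\rho I),\qquad M_2=\mathbf A(\tau P_2) \tag{8}$$

satisfy $\alpha I\le M_2<M_1<M_0$. This is possible because $\operatorname{tr}P_2>n\rho$. The first two materials are isotropic and the third is uniaxial. The matrix $\mathbf A(\tau P_3)$ is a rotation of $M_2$.

**Theorem 6** Let $n\ge3$ and $0<\alpha<1$. For the materials (8), there are constants $c,\kappa>0$ such that:

(a) For every $\theta$ and every $A^*\in L_\theta$,

$$\omega(A^*)\ge\theta_1\omega(M_1)+\theta_2\omega(M_2)+c\min\{\theta_1,\theta_2\}^2.$$

(b) If $0<\theta_2\le\kappa$ and $0<\theta_1\le\kappa\theta_2$, then some $A^*\in G_\theta$ satisfies

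$$\omega(A^*)=\theta_1\omega(M_1)+\theta_2\omega(M_2).$$

Two orientations of $M_2$ suffice for this.

In particular, $G_\theta\ne L_\theta$ for all the fractions in (b).

*Proof of (a):* By continuity, it is enough to treat a laminate. Let

$$D=\omega(A^*)-\theta_1\omega(M_1)-\theta_2\omega(M_2),$$

so that $0\le D\le 3/2$. Below, $C$ denotes constants which do not depend on the laminate.

Choose a minimizer $\bar J$ of $W_{A^*}$ with $|\bar J|\le n$, and let $J$ be the corresponding currents. Put

$$X=\tau^{-1}\mathbf X(J-I),\qquad\bar X=\tau^{-1}\mathbf X(\bar J-I),\qquad z=\chi(\bar X).$$

By (4) and (5),

$$\langle|J|^2\rangle\le n^2/\alpha,\qquad\langle Q(J)\rangle-Q(\bar J)\le nD. \tag{9}$$

In each constituent, let $d$ be the distance from $X$ to the following subset of $S$:

– the trace-free matrices, if the constituent is $M_0$;

– the point $\rho I$, if it is $M_1$;

– the rotations of $P_2$, if it is a rotation of $M_2$.

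In the first case, $W_A(J)=(n-1)\tau^2(\operatorname{tr}X)^2$. In the other two, $W_A$ is a uniformly convex quadratic function, whose minimizer is given by Lemma 2. In all cases $d^2\le C\,(W_A(J)-n\omega(A))$. Hence (5) gives

$$\langle d^2\rangle\le CD. \tag{10}$$

Since $G$ and its gradient vanish on $S$, it follows that $\langle G(X)\rangle\le CD$.

Apply Lemma 1 to $F_z$, after the translation and dilation which define $X$. The Lipschitz constant of its gradient is bounded independently of $z$. By (4) and (9), for every $\delta\in(0,1]$,

$$F_z(\bar X)\le\langle F_z(X)\rangle+C\delta+C\delta^{-1}D.$$

The left-hand side equals $G(\bar X)\ge0$. Take $\delta=\sqrt D/2$, or let $\delta\to0$ if $D=0$. We obtain

$$\langle(\chi(X)-z)^2\rangle\le C\sqrt D.$$

Now $|\chi(X)-1|\le Cd$ in $M_1$, and $|\chi(X)|\le Cd$ in $M_2$. Together with (10), this yields

$$\theta_1(1-z)^2+\theta_2z^2\le C\sqrt D. \tag{11}$$

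The left-hand side is at least $\frac12\min\{\theta_1,\theta_2\}$, which proves (a).

*Proof of (b):* Take $H$ from Lemma 4, and consider the smooth periodic conductivity

$$A(x)=\mathbf A(\tau H(x)).$$

Where $\operatorname{tr}H=0$, it equals $M_0$. Elsewhere, Lemma 3 applies.

– In the gap, $A(x)$ is a laminate of $M_0$ and $M_1$, the latter with fraction $\operatorname{tr}H/(n\rho)$.

– Outside the gap, it is a laminate of $M_0$ and one of $\mathbf A(\tau P_2)$, $\mathbf A(\tau P_3)$, the latter with fraction $\operatorname{tr}H/\operatorname{tr}P_2$.

The average fractions are

$$\theta_1(\sigma)=\frac{\sigma}{n\rho},\qquad\theta_2(\sigma)=\frac{\gamma_0-\sigma}{\operatorname{tr}P_2}.$$

The columns of $I+\tau H$ are gradients. Those of

$$A(I+\tau H)=I+\tau(D^2\psi-\Delta\psi\,I)$$

are divergence free. By Theorem 9(b), $A(x/\varepsilon)$ H-converges to $\mathbf A(\tau\bar H)$.

For fixed $\varepsilon$, the field $A(x/\varepsilon)$ and its local fractions are almost-everywhere limits of piecewise constant fields of laminates and their fractions. Theorem 9(a) and a diagonal argument therefore give

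$$\mathbf A(\tau\bar H)\in G_{\theta(\sigma)}. \tag{12}$$

Next, for $0<\lambda\le1$, put

$$A^*=\mathbf A\big(\tau\bar H-\tau(1-\lambda)\gamma_0\,e_1\otimes e_1\big).$$

By Lemma 3, this is a laminate of $M_0$ and the material (12), the latter with fraction $\lambda$. Thus $A^*\in G_{\lambda\theta(\sigma)}$. By Lemma 2,

$$\omega(A^*)=\lambda\tau\gamma_0=\lambda\theta_1(\sigma)\,\omega(M_1)+\lambda\theta_2(\sigma)\,\omega(M_2).$$

Finally, let $\kappa=\min\{\theta_2(\sigma_0),\ \theta_1(\sigma_0)/\theta_2(\sigma_0)\}$. Every $\theta$ in the statement has the form $\lambda\theta(\sigma)$ with $0<\sigma\le\sigma_0$ and $0<\lambda\le1$. □

The third example of [1] assigns to a matrix the price of the cheapest mixture producing it. For our three materials, this cost cannot be computed with laminates.

**Corollary 7** Let $A^\circ=\mathbf A(\tau\bar H)$. There are prices $p_0>p_1>p_2>0$ for the materials (8) such that, with $p(\theta)=p_0(1-\theta_1-\theta_2)+p_1\theta_1+p_2\theta_2$,

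$$\inf\{p(\theta):A^\circ\in G_\theta\}<\inf\{p(\theta):A^\circ\in L_\theta\}<\infty.$$

*Proof:* The second infimum is finite by Lemma 3, since $\bar H\le P_2$.

If the effective matrix of a laminate is close to $A^\circ$, then the matrix $\bar X$ in the preceding proof is close to $\bar H$, so $z=0$. By (11), there is $c'>0$ such that $D\ge c'\theta_1^2$ whenever $A^\circ\in L_\theta$.

For small $\delta>0$, take $p_0=2$, $p_1=2-\omega(M_1)-\delta$ and $p_2=2-\omega(M_2)$. A mixture with effective matrix $A^\circ$ then costs

$$2-\omega(A^\circ)+D-\delta\theta_1.$$

For limits of laminates, this is at least $2-\omega(A^\circ)-\delta^2/(4c')$. For the mixture (12) with $\sigma=\sigma_0$, it equals $2-\omega(A^\circ)-\delta\theta_1(\sigma_0)$. The latter is smaller when $\delta$ is small. □

## 6. Semi-continuity of Φ

We now return to the smooth costs of [1].

**Theorem 8** Let $n\ge3$ and $0<\alpha<1$. There is an isotropic polynomial $\phi$, with $D\phi$ positive definite on $M_s^{\alpha,1}$, such that:

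(a) $\phi$ is lower semi-continuous along laminates, in the sense of (2).

(b) For some $r>0$, the functional $\Phi$ is lower semi-continuous along every H-convergent sequence with values in a subset of $M_s^{\alpha,1}$ of diameter at most $r$.

(c) There is a smooth periodic field $A$, with values in $M_s^{\alpha,1}$, for which $\langle\phi(A)\rangle<\phi(A^*)$. Hence $\Phi$ is not lower semi-continuous for H-convergence.

*Proof:* We first construct $\phi$ and prove (c). Fix a field $H$ from Lemma 4. Since $H$ takes values in $S$, and in $S_1$ on a set of positive measure, we have

$$\langle F_0(H)\rangle=-\langle\chi(H)^2\rangle<0\le F_0(\bar H). \tag{13}$$

Let $\mu=(1+\alpha)/2$. Choose $\tau'>0$ so small that

$$A(x)=\mu I+\tau'\big(H(x)-\operatorname{tr}H(x)\,I\big)$$

lies in $M_s^{\alpha,1}$. This field is divergence free, so $A^*=\langle A\rangle$ by Theorem 9(b).

Moreover, $Q(H-\operatorname{tr}H\,I)=|H|^2-(\operatorname{tr}H)^2$ is a combination of $2\times2$ minors of a Hessian. Therefore $\langle Q(A)\rangle=Q(A^*)$.

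Let $K$ be a Lipschitz constant for the gradient of $X\mapsto F_0(X/\tau')$, and define, for $Y\in M_s$,

$$f(Y)=F_0\big(\mathbf X(Y-\mu I)/\tau'\big)+2K\delta|Y|^2+K\delta^{-1}Q(Y).$$

By (13), $\langle f(A)\rangle<f(A^*)$ for small $\delta>0$. By Lemma 1, $f(Y)-K\delta|Y|^2$ is convex along singular symmetric directions.

Mollify $f$ with a radial kernel, approximate the result by a polynomial in $C^2(M_s^{\alpha,1})$, and average over the orthogonal group. We obtain an isotropic polynomial $q$ such that $\langle q(A)\rangle<q(A^*)$ and

$$D^2q(Y)[B,B]>0\quad\text{for }Y\in M_s^{\alpha,1}\text{ and all singular }B\in M_s\setminus\{0\}. \tag{14}$$

Set $\phi(Y)=k\operatorname{tr}Y+q(Y)$. Since $A^*=\langle A\rangle$, assertion (c) holds for every $k$.

On $M_s^{\alpha,1}$ we have $D\phi\ge(k-C)I$, with $C$ independent of $k$. By (14) and compactness, for $k$ large there is $c>0$ such that

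$$D^2\phi(Y)[B,B]+2\,\frac{D\phi(Y)B\nu\cdot B\nu}{Y\nu\cdot\nu}\ge c|B|^2 \tag{15}$$

for all $Y\in M_s^{\alpha,1}$, $B\in M_s$ and $|\nu|=1$. We fix such a $k$, with $k>C$.

*Proof of (a).* Let $A_s$, $0\le s\le1$, be the layered material of Theorem 10. Its matrix is $w\otimes w/u$ plus an affine function of $s$, where $u$ and $w$ are affine and $A_s\nu=w/u$. Differentiating twice gives

$$A_s''=2\,\frac{A_s'\nu\otimes A_s'\nu}{A_s\nu\cdot\nu}.$$

So the second derivative of $s\mapsto\phi(A_s)$ is the left-hand side of (15), with $Y=A_s$ and $B=A_s'$. This function is therefore convex. Inequality (2) follows by induction on the number of layerings.

*Proof of (b).* Let now $A$ be any periodic field with values in a subset of $M_s^{\alpha,1}$ of diameter at most $r$. Write $A=\bar A+B$ with $\bar A=\langle A\rangle$. Let $\Gamma$ be the Fourier multiplier with symbol $\xi\otimes\xi/(\bar A\xi\cdot\xi)$ for $\xi\ne0$, and $0$ for $\xi=0$.

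The corrector matrix $I+Z$ satisfies $Z=-\Gamma(B+BZ)$ and $\langle|Z|^2\rangle\le C\langle|B|^2\rangle$. Hence

$$A^*=\bar A+\langle BZ\rangle=\bar A-\langle B\,\Gamma B\rangle+O\big(r\langle|B|^2\rangle\big).$$

Taylor's formula gives

$$\langle\phi(A)\rangle-\phi(A^*)=\tfrac12\big\langle D^2\phi(\bar A)[B,B]\big\rangle+D\phi(\bar A):\langle B\,\Gamma B\rangle+O\big(r\langle|B|^2\rangle\big),$$

uniformly in $\bar A$. Apply (15) to the real and imaginary parts of each Fourier coefficient of $B$. By Plancherel's formula, the right-hand side is at least $(c/2-Cr)\langle|B|^2\rangle$. This is non-negative for small $r$, and Theorem 11 completes the proof. □

Adding a large constant makes $\phi$ positive and subadditive on $M_s^{\alpha,1}$, without affecting Theorem 8. Thus, on this set, smoothness, isotropy, monotonicity and subadditivity together do not make (2) sufficient.

Assertions (b) and (c) also show that H-semi-continuity cannot be checked on small sets of materials, one at a time. This parallels Kristensen's theorem on the non-locality of quasiconvexity [13].

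Two restrictions of our results should be noted. Formula (6) needs three variables, and we claim nothing for $n=2$, where gradients obey strong separation theorems [14]. Also, the negative eigenvalue of $P_2$ is essential to the argument, so we do not settle the case in which all the constituents are isotropic.

## 7. Recall on H-convergence and laminates

A sequence of measurable fields $A_\varepsilon:\Omega\to M_s^{\alpha,1}$ *H-converges* to $A$ if the following holds for each $f\in H^{-1}(\Omega)$. The solutions $u_\varepsilon\in H_0^1(\Omega)$ of $-\operatorname{div}(A_\varepsilon\nabla u_\varepsilon)=f$ converge weakly to the solution associated with $A$. The following results can be found in [15, Ch. 1 and 2].

**Theorem 9** (a) On fields with values in $M_s^{\alpha,1}$, H-convergence is compact, metrizable and local. It is implied by convergence almost everywhere.

(b) If $A$ is periodic, then $A(x/\varepsilon)$ H-converges to a constant matrix $A^*$. If $E$ is a periodic square-integrable matrix field with curl-free columns, and $AE$ has divergence-free columns, then $A^*\langle E\rangle=\langle AE\rangle$.

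**Theorem 10** Let $A_s$ be the effective matrix of layers of $A_1$ and $A_0$, in proportions $s$ and $1-s$, with unit normal $\nu$.

(a) The quantities $u=1/(A_s\nu\cdot\nu)$, $w=uA_s\nu$ and $A_s-w\otimes w/u$ are affine in $s$.

(b) Each matrix $E$ has a unique decomposition $E=sE_1+(1-s)E_0$ such that the columns of $E_1-E_0$ are parallel to $\nu$, and those of $A_1E_1-A_0E_0$ are orthogonal to $\nu$. Moreover,

$$A_sE=sA_1E_1+(1-s)A_0E_0,\qquad E:A_sE=s\,E_1:A_1E_1+(1-s)\,E_0:A_0E_0.$$

**Theorem 11** Let $\phi$ be continuous on $M_s^{\alpha,1}$ and let $U\subset M_s^{\alpha,1}$. Suppose that $\phi(A^*)\le\langle\phi(A)\rangle$ for all periodic fields with values in $U$. Then $\Phi$ is lower semi-continuous along H-convergent sequences with values in $U$.

This follows from the local approximation of H-limits by periodic ones [15, Theorem 1.3.23]. Suppose that $A_\varepsilon$ H-converges to $A$. Let $A^*_{x,h,\varepsilon}$ be the effective matrix of the periodic repetition of $A_\varepsilon$ restricted to $x+(0,h)^n$. That theorem states that, along a sequence $h\to0$,

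$$\lim_{h\to0}\lim_{\varepsilon\to0}A^*_{x,h,\varepsilon}=A(x)\quad\text{for a.e. }x.$$

Applying the hypothesis on each cube, we see that $\phi(A)$ is bounded above almost everywhere by any weak-$*$ limit of $\phi(A_\varepsilon)$.
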